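\documentclass[preprint,amsmath,amssymb]{revtex4}

\begin{document}

\title{The theta neuron maximizes spike-time precision in the mean-field theory of pulse-coupled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recurrent connections blur the response of oscillating neurons to a repeated fluctuating input. We ask which neurons lose the least precision, and answer within the mean-field equation of Teramae and Fukai for zero-mean random couplings. We allow any finite mixture of neuron types with a common period and nonconstant, square-integrable phase response functions. Apart from phase-locked states, the equation has exactly one stationary solution, whose Fourier coefficients are extinction probabilities of a branching random walk. At every coupling strength and for every tolerance below half a period, the population-averaged probability of reproducing a spike time is maximal exactly when each response function is a constant plus a first harmonic, as for the theta neuron. In a homogeneous network, by contrast, the peak height of the distribution is almost independent of the neuron.
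\end{abstract}

\maketitle

A neuron driven repeatedly by one fluctuating current can reproduce its spike times with great accuracy\cite{mainen}. Inside a network it also receives the spikes of other neurons, and errors in their timing return to it as noise. Teramae and Fukai\cite{tf} described this loop by a self-consistent equation for the distribution of spike-time differences between two trials, which they solved for the theta neuron and the Hodgkin-Huxley neuron. Here we ask how precise such a network can be. At a given coupling strength, which phase response function, or which mixture of them, is best? The question presupposes that the equation has a single relevant solution. This was asserted in Ref.~\cite{tf}, but checked only for one harmonic.

For uncoupled oscillators, the role of the response function is well studied. Common noise synchronizes them\cite{teramae}, and partially correlated noise produces an explicit distribution of phase differences\cite{nakao}, which has been compared between type I and type II neurons\cite{marella}. Minimizing the Lyapunov exponent under norm constraints gives sinusoidal or sawtooth responses, depending on the input and the constraint\cite{abouzeid,hata}. In these problems the input correlation is prescribed. Studies of coupled networks have examined the sign of the Lyapunov exponent\cite{tf07,lin}. We know of no optimality result for the closed loop, where the output distribution determines the input correlation.

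We show that the theta neuron is optimal for all tolerances at once, and that no mixture of types can match it unless every type has the same sinusoidal shape. The proof reads the Fourier coefficients of the distribution as hitting probabilities of a random walk. These satisfy an inequality that controls the whole distribution by its peak, and self-consistency then bounds the peak. The same picture yields existence, uniqueness and, for response functions with square-integrable derivative, global convergence. All our results concern the mean-field equation, which we take as given.

Let us consider $N$ oscillators with period $2\pi$ and rate $r=1/2\pi$,
\begin{equation}
 \dot\phi_i=1+Z_{\tau(i)}(\phi_i)\Big[\xi_i(t)+\sum_{j}g_{ij}\sum_n\delta(t-t_{j,n})\Big].
 \label{net}
\end{equation}
The $t_{j,n}$ are spike times, the $\xi_i$ are independent white noises of intensity $D$, and the $g_{ij}$ are independent with mean zero and variance $G$. Noises and couplings are the same in every trial. There are finitely many types $\tau$, present in fractions $f_\tau>0$. Each $Z_\tau$ is real, nonconstant and square integrable, with Fourier coefficients $Z_{\tau n}$. Define
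\[
 \kappa=\frac{NGr}{D+NGr}\in(0,1),\qquad
 a_{\tau n}=\frac{|Z_{\tau n}|^2}{\sum_{k\ne0}|Z_{\tau k}|^2}\quad(n\neq0),\qquad a_{\tau0}=0 .
\]
Thus $\kappa$ is the recurrent share of the input variance, and $a_\tau$ is a symmetric probability distribution on the integers.

Let $\langle\cdot\rangle$ denote the average over the circle. Let $\rho_\tau$ be the distribution of the phase difference $\psi$ between two trials for type $\tau$. It is even and normalized by $\langle\rho_\tau\rangle=1$, and we allow it to be a measure. Put $F_{\tau m}=\langle\rho_\tau\cos m\psi\rangle$. The pooled quantities are $\rho=\sum_\tau f_\tau\rho_\tau$ and $F_m=\sum_\tau f_\tau F_{\tau m}$. The mean-field equation is
\begin{equation}
 \partial_t\rho_\tau=\lambda_\tau\partial_\psi^2(A_\tau\rho_\tau),\qquad
 A_\tau=1-\sum_n a_{\tau n}W_n\cos n\psi,\qquad
 W_n=1-\kappa+\kappa F_n,
 \label{fp}
\end{equation}
where $\lambda_\tau=(D+NGr)\sum_{k\ne0}|Z_{\tau k}|^2$. For one type this is the equation of Ref.~\cite{tf}, whose $P$ is $r\rho$. For several types we have made the same closure, with the pooled distribution as the cross-correlation of the recurrent input. By a solution we mean a family of even probability measures satisfying the Fourier form of Eq.~(\ref{fp}),
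\begin{equation}
 \dot F_{\tau m}=\lambda_\tau m^2\,[Q_{\tau m}(F)-F_{\tau m}],\qquad
 Q_{\tau m}(F)=\sum_n a_{\tau n}(1-\kappa+\kappa F_n)F_{\tau,m+n},
 \label{ode}
\end{equation}
for $m\ne0$, with $F_{\tau0}=1$. We call a state \emph{locked} if $F_n=1$ whenever $a_{\tau n}>0$ for some $\tau$. Locked states are trivially stationary. The delta function at $\psi=0$ is the only one, unless all the harmonics present have a common divisor greater than one.

Our benchmark is the theta neuron\cite{ek}, $Z=1-\cos\phi$. For $0<y<1$, let
\[
 \Pi_y(\psi)=\frac{1-y^2}{1-2y\cos\psi+y^2}=\sum_m y^{|m|}e^{im\psi}
\]
be the Poisson kernel. For the theta neuron, $A\,\Pi_p$ is constant when $2p/(1+p^2)=1-\kappa+\kappa p$. The stationary solution of Ref.~\cite{tf} is therefore $\Pi_p$, where
\begin{equation}
 \kappa=\frac{1-p}{1+p^2},\qquad\text{that is,}\qquad
 p=\frac{\sqrt{1+4\kappa(1-\kappa)}-1}{2\kappa}.
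 \label{p}
\end{equation}
The letter $p$ keeps this meaning throughout.

To treat a general neuron, we first regard the input correlation as fixed. Let $b_n\ge0$ be an even sequence with $b_0=0$ and $s=\sum_n b_n\in(0,1)$. Put $A=1-\sum_nb_n\cos n\psi$ and $\varrho=A^{-1}/\langle A^{-1}\rangle$. Consider a walker on the integers that starts at $0$ and, at each step, jumps by $n$ with probability $b_n$ or is killed with probability $1-s$. Expanding $A^{-1}$ as a geometric series shows that its $m$th Fourier coefficient is the expected number $\Gamma(m)$ of visits to $m$. Hence the $m$th coefficient of $\varrho$,
\[
 R_m=\Gamma(m)/\Gamma(0),
\]
is the probability that the walker ever visits $m$. These numbers are summable, and they are nondecreasing in each $b_n$. They satisfy $R_m\le s$ for $m\ne0$, and $R_{m+k}\ge R_mR_k$ by the strong Markov property.

Write the peak height as
\begin{equation}
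 \beta=\varrho(0)=\sum_mR_m,\qquad y=\frac{\beta-1}{\beta+1},
 \label{y}
\end{equation}
so that $\Pi_y$ has the same peak as $\varrho$. For $k\ge1$ we have
\[
 \frac{y}{1-y}=\sum_{j\ge1}R_j\ge\sum_{j\ge1}R_{jk}\ge\sum_{j\geq1}R_k^{\,j}=\frac{R_k}{1-R_k}.
\]
It follows that
\begin{equation}
 R_k\le y,\qquad\text{with equality only if }\varrho(\psi)=\Pi_y(k\psi).
 \label{coef}
\end{equation}

The peak controls more than single coefficients. Let $h(z)=1+2\sum_{m\ge1}R_mz^m$, so that $\mathrm{Re}\,h(e^{i\psi})=\varrho(\psi)$. We claim that
\begin{equation}
 \left|\frac{h(z)-1}{h(z)+1}\right|\le y\qquad(|z|\le1).
 \label{disc}
\end{equation}
Equivalently, $h$ takes its values in the closed disc that has the real interval $[1/\beta,\beta]$ as a diameter.

To prove Eq.~(\ref{disc}), kill the walker also when it lands in $\{1,\dots,k\}$. Let $\Gamma_k(x)$ be its expected number of visits to $x$, so that $\Gamma_0=\Gamma$ and $\Gamma_k$ vanishes on $\{1,\dots,k\}$. Let $\alpha_k\in[0,s]$ be the probability that this walker ever visits $k+1$. Split the visits to $x$ at the first arrival at $k+1$. Since the reflection $x\mapsto k+1-x$ preserves both the step distribution and the killing set,
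\[
 \Gamma_k(x)=\Gamma_{k+1}(x)+\alpha_k\Gamma_k(k+1-x).
\]
For the series $U_k(z)=\sum_{j\ge0}\Gamma_k(-j)z^j$ and $V_k(z)=\sum_{j\ge1}\Gamma_k(k+j)z^j$, this identity at $x\le0$ and at $x\ge k+1$ gives
\[
 U_{k+1}=U_k-\alpha_kV_k/z,\qquad V_{k+1}=V_k/z-\alpha_kU_k .
\]
The ratios $w_k=V_k/U_k$ therefore obey
\begin{equation}
 w_k=z\,\frac{\alpha_k+w_{k+1}}{1+\alpha_kw_{k+1}},\qquad w_0=\frac{h-1}{h+1}.
 \label{schur}
\end{equation}
This holds for formal power series, all with zero constant term. It also holds for the numbers $w_k(1)\ge0$, and $w_0(1)=y$. Equation (\ref{schur}) is Schur's algorithm\cite{schur}. The $\alpha_k$ are the partial autocorrelations of the sequence $R_m$, and their nonnegativity is familiar from the theory of M-matrices\cite{karlin}.

Now run Eq.~(\ref{schur}) backward from $\tilde w_L=0$. For $0\le\alpha<1$, the map $x\mapsto(\alpha+x)/(1+\alpha x)$ is increasing on $[0,\infty)$, and
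\[
 \left|\frac{\alpha+w}{1+\alpha w}\right|\le\frac{\alpha+|w|}{1+\alpha|w|}<1\qquad(|w|<1).
\]
Downward induction gives $|\tilde w_k(z)|\le\tilde w_k(1)\le w_k(1)$ for $|z|\le1$. Thus $|\tilde w_0|\le y$. Each backward step gains one correct Taylor coefficient, so $\tilde w_0$ agrees with $w_0$ through order $z^L$. Letting $L\to\infty$, Montel's theorem proves Eq.~(\ref{disc}) in the open disc. It extends to the boundary because $h$ is continuous there and $\mathrm{Re}\,h>0$.

Both inequalities survive mixing. Let $\varrho=\sum_\tau f_\tau\varrho_\tau$ be a mixture of such densities, and define $R_m$, $h$, $\beta$ and $y$ from $\varrho$ as before. Then $h$ lies in the disc with diameter $[\sum_\tau f_\tau/\beta_\tau,\ \beta]$. Since $\sum_\tau f_\tau/\beta_\tau\ge1/\beta$, Eq.~(\ref{disc}) still holds. Since $y$ is a strictly concave function of $\beta$, we also have $R_k\le\sum_\tau f_\tau y_\tau\le y$. Equality $R_k=y$ forces $\varrho_\tau(\psi)=\Pi_y(k\psi)$ for every $\tau$.

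We now close the loop. Given an even sequence $X_n\in[0,p]$, $n\ne0$, set $W_n=1-\kappa+\kappa X_n$ and form $A_\tau$ as in Eq.~(\ref{fp}). Let $\rho_\tau=A_\tau^{-1}/\langle A_\tau^{-1}\rangle$, and denote the coefficients of the pooled density $\rho$ by $F=H(X)$. The walk with $b_n=a_{\tau n}W_n$ shows that $H$ preserves the coordinatewise order. Its fixed points are stationary solutions. Let $\beta_\tau=\rho_\tau(0)$, $\beta=\rho(0)$ and $M=\max_{m\ne0}F_m$.

Suppose that $X\le H(X)$. Then $W_n\le1-\kappa+\kappa M$, and
\[
 A_\tau(0)=\kappa\sum_na_{\tau n}(1-X_n)\ge\kappa\sum_na_{\tau n}(1-F_n).
\]
Consequently,
\begin{equation}
 \langle A_\tau\rho\rangle=A_\tau(0)+\sum_na_{\tau n}W_n(1-F_n)\le A_\tau(0)\Big(\frac1\kappa+M\Big).
 \label{loop}
\end{equation}
Because $A_\tau/A_\tau(0)=\beta_\tau/\rho_\tau$, this says that $\beta_\tau\langle\rho/\rho_\tau\rangle\le1/\kappa+M$. The Cauchy-Schwarz inequality gives $\langle\rho/\rho_\tau\rangle\langle\rho_\tau/\rho\rangle\ge1$, so
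\[
 \beta_\tau\le(1/\kappa+M)\,\langle\rho_\tau/\rho\rangle .
\]
Average over $\tau$, using $\sum_\tau f_\tau\rho_\tau/\rho=1$, and apply Eq.~(\ref{coef}) for mixtures:
\begin{equation}
 \frac{1+y}{1-y}=\beta\le\frac1\kappa+M\le\frac1\kappa+y .
 \label{key}
\end{equation}
Hence $(1+y^2)/(1-y)\le1/\kappa$. The left side increases with $y$, so comparison with Eq.~(\ref{p}) yields
\begin{equation}
 M\le y\le p .
 \label{yp}
\end{equation}

In particular, the iterates $0,H(0),H(H(0)),\dots$ increase and never leave $[0,p]$. The corresponding functions $A_\tau$ are at least $\delta=\kappa(1-p)$, and they converge uniformly by dominated convergence. The limit is thus a fixed point of $H$. We denote this stationary solution by $F^*$. Its densities are continuous and positive, it satisfies Eqs.~(\ref{key}) and (\ref{yp}), and $0\le F^*_{\tau m}\le1-\delta$ for $m\ne0$.

To see that the equation selects $F^*$, we first note that any solution that is not initially locked satisfies
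\begin{equation}
 \sup_{\tau,\,m\ne0}|F_{\tau m}(t_1)|<1
 \label{gap}
\end{equation}
at some time $t_1$. Indeed, $|Q_{\tau m}|\le\bar s_\tau=\sum_na_{\tau n}|W_n|$, where $\bar s_\tau$ is continuous in time, and $|W_n|<1$ unless $F_n=1$. So for some type, $\bar s_\tau\le s_0<1$ on an interval $[0,t_0]$. Integrating Eq.~(\ref{ode}) gives
\[
 |F_{\tau m}(t_0)|\le s_0+(1-s_0)e^{-\lambda_\tau t_0}<1\qquad(m\ne0).
\]
Then $F_n(t_0)<1$ for every $n\ne0$, so $\bar s_{\tau}(t_0)<1$ for all types. Repeating the argument from $t_0$ proves Eq.~(\ref{gap}). We move the origin of time to $t_1$.

Next we represent Eq.~(\ref{ode}) by a branching process, following an idea used for other nonlinear equations by McKean and by Le Jan and Sznitman\cite{mckean}. Replace the factor $\lambda_\tau m^2$ by general rates $\nu_{\tau m}\ge\nu_0>0$. This does not alter the stationary solutions. A particle of type $\tau$ at site $m\ne0$ waits for an exponential time of rate $\nu_{\tau m}$. It then draws $n$ from $a_\tau$ and moves to $m+n$, where it is removed if $m+n=0$. With probability $\kappa$ it also creates a particle at site $n$, with a type drawn from $f$.

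We need two choices of rates, and in neither does the process explode. For $\nu_{\tau m}=1$ the population is dominated by a Yule process. For $\nu_{\tau m}=\lambda_\tau m^2$ we assume that $\sum_nn^2a_{\tau n}<\infty$ for every $\tau$. The steps then have mean zero and finite variance, so the sum $Y$ of the squared positions has drift at most $CY$. The total jump rate is also at most $CY$. By Gronwall's inequality, the expected number of jumps in a bounded time is finite.

For an array $x=(x_{\tau m})$ with $|x|\le1$ and $x_{\tau0}=1$, let $\Psi_t(x)_{\tau m}$ be the expected product of $x$ over the particles alive at time $t$, starting from one particle at $(\tau,m)$. The empty product is $1$. If $x$ depends differentiably on time, the product of $x(t-u)$ over the particles alive at time $u$ is bounded, and its drift in $u$ is
\[
 \sum_i\big[\nu\,(Q(x)-x)-\dot x\big]_i\prod_{j\ne i}x_j ,
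\]
where $i$ and $j$ run over those particles. Apply Dynkin's formula up to the $k$th jump and let $k\to\infty$. Every solution then satisfies $F(t)=\Psi_t(F(0))$, and in particular $F^*=\Psi_t(F^*)$. If instead $x\ge0$ and $\dot x\ge\nu(Q(x)-x)$, we obtain $\Psi_t(x(0))\le x(t)$.

Let $v=1-F^*$, and put $x^\eta=F^*+\eta v$ for $0\le\eta\le1$. The expression $Q(x^\eta)-x^\eta$ is quadratic in $\eta$ and vanishes at $\eta=0$ and $\eta=1$. It therefore equals $-\eta(1-\eta)B$, where
\[
 B_{\tau m}=\kappa\sum_na_{\tau n}\,v_n\,v_{\tau,m+n}\ge\kappa\delta^2(1-a_{\tau,-m})\ge\kappa\delta^2/2 .
\]
Fix $\eta\in(0,1)$, and let $\eta_t$ solve $\dot\eta_t=-\gamma\eta_t(1-\eta_t)$ with $\eta_0=\eta$ and $\gamma=\nu_0\kappa\delta^2/2$. Since $v\le1$, the array $x^{\eta_t}$ satisfies the differential inequality above. Hence
\[
 \Psi_t(x^\eta)-F^*\le\eta_t\le\frac{\eta}{1-\eta}\,e^{-\gamma t}.
\]
Now suppose that $|x|\le\eta$ at all nonzero sites. At these sites $|x|\le x^\eta$ and $x^\eta\ge(1+\eta\delta)F^*$. For a nonempty population it follows that
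\[
 \Big|\prod x-\prod F^*\Big|\le2\prod x^\eta\le2\Big(1+\frac1{\eta\delta}\Big)\Big(\prod x^\eta-\prod F^*\Big).
\]
For an empty population, the first and last expressions both vanish. Taking expectations,
\begin{equation}
 |\Psi_t(x)-F^*|\le2\Big(1+\frac1{\eta\delta}\Big)\frac{\eta}{1-\eta}\,e^{-\gamma t}.
 \label{conv}
\end{equation}
By Eq.~(\ref{gap}), this applies to every solution that is not locked. With unit rates it shows that a stationary one equals $F^*$. With the rates $\lambda_\tau m^2$ it gives convergence. With $x=0$ at all nonzero sites, $\Psi_t(x)$ is the probability of extinction by time $t$. We have proved our first result.

\medskip
\noindent\textbf{Result 1.} \emph{For $0<\kappa<1$ and any finite mixture of nonconstant square-integrable response functions, Eq.~(\ref{fp}) has exactly one stationary state that is not locked. Its coefficient $F_{\tau m}$ is the extinction probability of the branching walk with unit rates started at $(\tau,m)$. If also $\sum_nn^2|Z_{\tau n}|^2<\infty$ for every $\tau$, then every solution that is not initially locked converges to this state exponentially fast, uniformly over the Fourier coefficients.}
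\medskip

Precision therefore shows no hysteresis as the coupling is varied. From now on $\rho$ denotes the pooled density of this state, and we compare it with $\Pi_p$. By Eq.~(\ref{yp}) there are two cases.

If $y=p$, then equality holds throughout Eq.~(\ref{key}), so $F_k=y$ for some $k\ge1$. The equality case of Eq.~(\ref{coef}) gives $\rho_\tau(\psi)=\Pi_p(k\psi)$ for every $\tau$. Thus $A_\tau$, which is proportional to $1/\rho_\tau$, contains only the harmonics $0$ and $\pm k$. Since $W_n>0$, the same is true of $Z_\tau$. Conversely, such response functions give $\rho(\psi)=\Pi_p(k\psi)$, by Eq.~(\ref{p}) and uniqueness.

If $y<p$, we use the construction behind Littlewood's subordination principle\cite{littlewood}. Let $\omega=(h-1)/[p(h+1)]$. Then $\omega(0)=0$, and $|\omega|\le y/p<1$ by Eq.~(\ref{disc}). Moreover, $h=(1+p\omega)/(1-p\omega)$. The function $\mathrm{Re}\,[(1+p\zeta)/(1-p\zeta)]$ is harmonic in the unit disc, with boundary values $\Pi_p$. Poisson's formula at $\zeta=\omega(e^{i\psi})$ gives
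\begin{equation}
 \rho(\psi)=\int_{-\pi}^{\pi}\frac{d\chi}{2\pi}\,J(\psi,\chi)\,\Pi_p(\chi),\qquad
 J(\psi,\chi)=\mathrm{Re}\,\frac{e^{i\chi}+\omega(e^{i\psi})}{e^{i\chi}-\omega(e^{i\psi})}>0 .
 \label{blur}
\end{equation}
The average of $J$ over $\chi$ is $1$. Its average over $\psi$ is also $1$, by the mean value property and $\omega(0)=0$. The distribution is thus a doubly stochastic blurring of that of the theta neuron.

Jensen's inequality now gives $\langle\Phi(\rho)\rangle\le\langle\Phi(\Pi_p)\rangle$ for convex $\Phi$. For a set $E$ of length $2\Delta\in(0,2\pi)$, Eq.~(\ref{blur}) also gives $\int_E\rho=\int\Pi_p\,e$, where $e(\chi)=\int_EJ\,d\psi/2\pi$ satisfies $0<e<1$ and $\int e=2\Delta$. Since $\Pi_p$ decreases strictly in $|\chi|$, we get $\int_E\rho<\int_{-\Delta}^{\Delta}\Pi_p$.

In the case $y=p$, the density $\Pi_p(k\psi)$ is a rearrangement of $\Pi_p$, so both inequalities hold in their weak form. Equality for the set $E$ requires $E$ to be, up to a null set, a superlevel set of $\Pi_p(k\psi)$. Such a set has $k$ components. Evaluating the integral of $\Pi_p$, we reach our main result.

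\medskip
\noindent\textbf{Result 2.} \emph{Let $0<\kappa<1$, let $p$ be given by Eq.~(\ref{p}), and take any finite mixture of nonconstant square-integrable response functions. In the stationary state of Result 1, the pooled distribution satisfies, for every $0<\Delta<\pi$,
\begin{equation}
 \Pr(|\psi|\le\Delta)\le\frac2\pi\arctan\left(\frac{1+p}{1-p}\tan\frac\Delta2\right).
 \label{main}
\end{equation}
Equality holds if and only if every response function has the form $Z_\tau(\phi)=c_\tau+c'_\tau\cos(\phi-\phi_\tau)$. The same bound holds for the probability of any set of length $2\Delta$, and $\langle\Phi(\rho)\rangle\le\langle\Phi(\Pi_p)\rangle$ for every convex function $\Phi$ on $(0,\infty)$.}
\medskip

The theta network therefore has the smallest mean jitter, mean square jitter and entropy of spike-time differences, and the largest vector strength $F_1$.

For a single type we can also say what fixes the peak. Here $\langle A\rho\rangle=\beta A(0)$ and $A(0)=\kappa\sum_na_n(1-F_n)$. The identity in Eq.~(\ref{loop}) becomes
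\begin{equation}
 \rho(0)=\frac1\kappa+\bar F,\qquad
 \bar F=\frac{\sum_na_n(1-F_n)F_n}{\sum_na_n(1-F_n)} .
 \label{peak}
\end{equation}
We have $0<\bar F\le p$, because $a_nW_n\le F_n\le p$ for $n\neq0$.

The distribution also retains the parameters that produced it. The Fourier coefficients of $1/\rho$, divided by its mean, determine $b_n=a_nW_n$. The normalization of $a$ reads
\[
 \sum_n\frac{b_n}{1-\kappa(1-F_n)}=1 .
\]
For given $b_n$ and $F_n$, the left side increases strictly with $\kappa$. So $\rho$ determines $\kappa$, and then $a_n=b_n/W_n$. In terms of $P=r\rho$, we obtain the following.

\medskip
\noindent\textbf{Result 3.} \emph{For a single type with any nonconstant square-integrable response function, the stationary state of Result 1 satisfies
\[
 \frac{D}{NG}+r<P(0)\le\frac{D}{NG}+(1+p)\,r .
\]
The density $P$ determines the ratio $NG/D$ and the normalized spectrum $a_n$ uniquely.}
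\medskip

As a first example, let the spectrum be flat, with $a_n=1/(2L)$ for $1\le|n|\le L$. Equation (\ref{ode}) gives $F_m\le\beta\max_na_n\le(1/\kappa+p)/(2L)$ for $m\ne0$. As $L\to\infty$, the peak $\rho(0)$ tends to $1/\kappa$, while $\rho$ tends weakly to the uniform distribution. Both bounds in Result 3 are therefore sharp, the upper one being attained by the theta neuron. A high peak is evidence of weak coupling, but by itself it is no evidence of precise spikes.

The ranking of neurons by their peak is a true network effect. For uncoupled oscillators with a zero-mean response function and a prescribed input correlation $s$, the density is $\varrho$ with $b_n=sa_n$\cite{nakao,marella}. By convexity,
\[
 \langle A^{-1}\rangle\le\sum_na_n\big\langle(1-s\cos n\psi)^{-1}\big\rangle=(1-s^2)^{-1/2},
\]
so $\varrho(0)\ge\sqrt{(1+s)/(1-s)}$, with equality only for a single harmonic. Among zero-mean responses, the sinusoid thus gives the \emph{lowest} peak when the loop is open and the highest when it is closed.

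Result 2 also limits any decoder that relies on coincidences. Suppose that it samples $K$ neurons at random, and treat their errors as independent, as in Ref.~\cite{tf}. The probability that all $K$ spike times recur within $\Delta$ is then at most the $K$th power of the right side of Eq.~(\ref{main}). For fixed $\Delta$ and small $\kappa$, that side is $1-(2\kappa/\pi)\cot(\Delta/2)+O(\kappa^2)$. Hence no choice of neurons keeps the decoder reliable when $K$ is much larger than $1/\kappa$.

As a second example, take Eq.~(\ref{fp}) at face value for the discontinuous response of the leaky integrate-and-fire neuron, $Z\propto e^{\ell\phi}$ on $(0,2\pi)$ with $\ell>0$. Then $a_n\propto1/(\ell^2+n^2)$. For $|\psi|\le\pi$ we have $\sum_{n\ne0}(1-\cos n\psi)/n^2\ge\pi|\psi|/2$. Also $A(0)\ge\kappa(1-p)\ge\kappa^2$ and $W_n\geq1-\kappa$. For $\kappa\le1/2$ these give $\kappa^2+C|\psi|\le A\le2$, and so
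\[
 \rho(\psi)\ge\frac1{2\langle A^{-1}\rangle}\ge\frac{C'}{\ln(1/\kappa)}\qquad\text{for all }\psi,
\]
where $C,C'>0$ depend only on $\ell$. At a fixed tolerance, the fraction of misplaced spikes is at least of order $1/\ln(1/\kappa)$, against order $\kappa$ for the theta neuron. Yet by Result 3 the two peak heights $P(0)$ differ by less than $r$.

Our conclusions inherit the assumptions of Eq.~(\ref{fp}). Its derivation averages over one cycle and neglects correlations of the recurrent input between successive cycles, and we have not proved that it is a limit of Eq.~(\ref{net}). We have also kept the period, the noise intensity and the coupling statistics the same for all types, and Result 2 bounds the population average rather than each type separately. Whether the theta neuron remains optimal when the recurrent input has long memory, or when the couplings have a nonzero mean, is an open question.

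\end{document}
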